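# PERIODIC PENALTIES AND THE BENEFIT OF HETEROGENEITY IN HIGH-DIMENSIONAL PARTIALLY LINEAR MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study divide-and-conquer estimation of an $\alpha$-smooth function shared by $m$ subpopulations of size $n$, each with its own $s$-sparse linear part in $p$ dimensions. Put $N=nm$ and $L=\log(p\vee N)$. Existing theory needs $m\ll n$, because the penalization bias of the linear part does not average out. We show that it can be made to average out when the nonzero coefficients are random effects with unknown smooth distributions, even if the supports are unrelated. The tool is a periodic penalty. For well-conditioned sub-Gaussian designs, it keeps the lasso error rate and reduces the penalization bias by a factor read off the characteristic function of the coefficients. With Gaussian errors and independent Gaussian effects of standard deviation at least $C\sqrt{L\log N/n}$, the aggregated estimator has the oracle limit distribution if $sL^2=o(n)$ and $m(sL+L^{2\alpha+1})=o(n^{2\alpha})$. For polynomially decaying characteristic functions we prove a matching pointwise minimax lower bound. That bound assumes Gaussian errors, covariate laws that may differ between subpopulations, $p\ge N^3$, $m=o(e^s)$ and two growth conditions on $s$.

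*Key words and phrases.* Divide and conquer, dither, local asymptotics, nonconvex penalty, random coefficients.

## 1. Introduction

This paper asks whether heterogeneity of the linear coefficients can help in estimating the common nonparametric function of a partially linear model. Zhao, Cheng and Liu (2016) introduced the heterogeneous model with a linear part of fixed dimension. Lian, Zhao and Lv (2019) treated a sparse high-dimensional linear part. They observed that the lasso bias passes to the nonparametric part and is not reduced by averaging, and they proposed a projected spline estimator to weaken this effect. Their limit theorem requires, among other conditions,

$$m=o\{n/(Ks^2L^2)\},\tag{1.1}$$

where $K$ is the number of spline basis functions.

Similar restrictions appear for averages of debiased lasso estimators (Lee et al. (2017), Battey et al. (2018)). They come from a remainder of order $sL/n$, which Cai and Guo (2017) showed to be unavoidable for one coefficient in one sample with unknown design. Iterative methods (Jordan, Lee and Yang (2019)) relax the restriction but use a common coefficient vector. Folded concave penalties (Fan and Li (2001), Zhang (2010)) remove the bias when all nonzero coefficients are large. Pointwise inference on a nonparametric component from a single high-dimensional sample is developed in Gregory, Mammen and Wahl (2021) and Guo, Yuan and Zhang (2019).

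Our question comes from the simulations of Lian, Zhao and Lv (2019). There, heterogeneity is created by redrawing the signs of the coefficients in each subpopulation, and the signs are regarded as immaterial. For an average, however, they matter. Apart from spline approximation error, the lasso error is an odd function of the coefficients and the noise, so random signs and normal noise give it mean zero. Real effects are seldom symmetric about zero. Can an estimator create this symmetry from heterogeneity of a general, unknown form?

We show that it can. A random variable with a smooth density is almost uniform, hence almost symmetric, *modulo a small period*. We construct a sparse estimator whose error is odd and depends on the coefficients only modulo a period of order $\sqrt{L/n}$. In the analysis of the aggregated estimator, the remainder $sL/n$ then becomes $DsL/n$, where $D\le1$ measures the characteristic function of the coefficients at the frequencies of that period (Theorems 3.1 and 3.2).

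For Gaussian effects of standard deviation $\tau$, we have $D\le2\exp(-cn\tau^2/L)$. The admissible $m$ can then grow from (1.1) to $n^{2\alpha}$, up to a factor $s$ and logarithms. The order $n^{2\alpha}$ is the limit found by Shang and Cheng (2017) for averaged smoothing splines with no linear part at all. When the characteristic function decays polynomially, the factor $D$ is optimal under the conditions of Theorem 4.1.

The underlying fact about fractional parts is classical in the theory of quantization and dither (Schuchman (1964), Sripad and Snyder (1977)). Periodic and piecewise affine penalties have been used to obtain quantized solutions (Naumov et al. (2018), Bai, Wang and Liberty (2019)), and Ma and Xiao (2025) gave lasso-type error bounds for piecewise affine penalties that approximate the usual ones. To our knowledge, periodicity has not been used to cancel the bias of sparse regression.

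Section 2 defines the estimator, Section 3 gives its asymptotic properties and Section 4 the lower bound. Section 5 concludes, and the lemmas are in the Appendix.

*Notation.* We write $\|a\|$ for the Euclidean norm and $\|a\|_0,\|a\|_1,\|a\|_\infty$ as usual. The largest Euclidean norm of a subvector of length $s$ is $\|a\|_{(s)}$, so that $\|a\|_{(ks)}\le\sqrt k\|a\|_{(s)}$. The fractional part of $t$ is $\langle t\rangle$. Positive constants $c,C$ may change between lines. Limits are taken as $n\to\infty$, and inequalities are asserted for large $n$.

## 2. Periodic penalty for the partially linear model

In subpopulation $j=1,\dots,m$ we observe

$$y_i=f(w_i)+x_i^{\rm T}\beta^{(j)}+\epsilon_i,\qquad i=1,\dots,n,\tag{2.1}$$

with $w_i\in[0,1]$ and $x_i\in\mathbb R^p$. We take $n$ even for convenience. The target is $f(w_0)$ for a fixed $w_0\in[0,1]$. When discussing one subpopulation we drop $j$ and write $Y=\mathbf f+X\beta+\epsilon$. All splines have order $q\ge\alpha$ and equally spaced knots.

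We first profile out $f$. Let $M$ be the orthogonal projection of $\mathbb R^n$ onto the complement of the span of two sets of vectors:

- the $\lfloor n/8\rfloor$ functions of a B-spline basis, evaluated at $w_1,\dots,w_n$;
- the indicators of the pairs $\{1,2\},\{3,4\},\dots$.

Then ${\rm tr}\,M\ge n/4$, and for $\alpha$-smooth $f$ spline approximation (de Boor (2001)) gives

$$\|M\mathbf f\|\le Cn^{1/2-\alpha}.\tag{2.2}$$

Exchanging the two errors in every pair changes the sign of $M\epsilon$. Hence $M\epsilon$ is symmetrically distributed even when the errors are not. Put $\tilde X=MX$ and $\Gamma=\tilde X^{\rm T}\tilde X/n$.

For a level $\lambda$ and a period $u$, define

$$\rho(t)=\lambda u\,\langle t/u\rangle(1-\langle t/u\rangle).$$

This function is even and $u$-periodic. On $[-u/2,u/2]$ it equals $\lambda|t|-\lambda t^2/u$, the minimax concave penalty of Zhang (2010). We define $\hat\beta$ as the sparsest stationary point of

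$$\frac1{2n}\|M(Y-Xb)\|^2+\sum_{l=1}^p\rho(b_l),\tag{2.3}$$

and as zero if there is no unique such point. Stationarity means $(\tilde X^{\rm T}Y/n-\Gamma b)_l\in\partial\rho(b_l)$ for all $l$, where $\partial\rho=[-\lambda,\lambda]$ on $u\mathbb Z$. Lemmas 1 and 2 show that, with high probability, $\hat\beta$ is well defined and proximal gradient steps started at the lasso converge to it geometrically.

Next, let $B=(B_1,\dots,B_K)^{\rm T}$ be a B-spline basis normalized by $\sum_kB_k=\sqrt K$, and let $Z$ have rows $B^{\rm T}(w_i)$. The least squares spline weights at $w_0$ are $v=Z(Z^{\rm T}Z)^{-1}B(w_0)$. We make them nearly orthogonal to $X$ by subtracting

$$d=\arg\min\{\|d\|:\ Md=d,\ \|X^{\rm T}(v-d)\|_\infty\le\sqrt K\lambda\}.\tag{2.4}$$

Either vector is set to zero if it is undefined. This step is the projection idea of Lian, Zhao and Lv (2019), in the constrained form of Javanmard and Montanari (2014). The aggregated estimator and its oracle counterpart are

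$$\check f=\frac1m\sum_j(v^{(j)}-d^{(j)})^{\rm T}(Y^{(j)}-X^{(j)}\hat\beta^{(j)}),\qquad
\check f_{\rm or}=\frac1m\sum_jv^{(j){\rm T}}(Y^{(j)}-X^{(j)}\beta^{(j)}).$$

Each subpopulation transmits one number. Taking every $d^{(j)}=0$ gives the *plug-in version*.

## 3. Asymptotic properties

We work under the following assumptions, in which $C_0$ is a fixed constant.

**(A1)** The subpopulations are independent. Within subpopulation $j$, the covariates, the errors and $\beta^{(j)}$ are mutually independent, and the $(w_i,x_i)$ are i.i.d. with law $Q_j$. The errors are i.i.d. from a fixed sub-Gaussian law with mean zero and variance $\sigma^2>0$.

**(A2)** Under each $Q_j$, $w$ has a density on $[0,1]$ with values in $[1/C_0,C_0]$. Given $w$, the sub-Gaussian norm of $a^{\rm T}x$ is at most $C_0\|a\|$ for all $a$, and ${\rm cov}(x|w)\succeq I/C_0$.

**(A3)** $f$ lies in the ball of radius $C_0$ of the Hölder space $C^\alpha([0,1])$, where $\alpha\ge1$.

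**(A4)** $\beta^{(j)}$ vanishes outside an unknown set $S_j$ with $|S_j|\le s$. For some function $\psi$, all $l\in S_j$ and all $t>0$,

$$\big|E\big[\exp({\rm i}t\beta_l^{(j)})\,\big|\,\beta^{(j)}_1,\dots,\beta^{(j)}_{l-1}\big]\big|\le\psi(t)\quad\text{a.s.}$$

With $\psi\equiv1$, (A4) is just sparsity. If $\beta^{(j)}_{S_j}$ is Gaussian with any mean and covariance $\succeq\tau^2I$, then (A4) holds with $\psi(t)=\exp(-\tau^2t^2/2)$. If it is an arbitrary vector plus independent uniform or Laplace perturbations of scale $\tau$, then (A4) holds with $\psi(t)=\min\{1,(\tau t)^{-r}\}$, for $r=1$ or $r=2$, respectively.

The supports and laws may change arbitrarily with $j$, and no minimal signal strength is assumed. Assumption (A2) asks for a sub-Gaussian vector, which is more than sub-Gaussian components. It does not ask for smoothness of $E[x|w]$ or sparsity of the regression of $B(w)$ on $x$.

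We take $\lambda=C_\lambda\sqrt{L/n}$ with $C_\lambda$ a large constant, and $u=4\lambda/\kappa$ with a constant $0<\kappa\le1/(8C_0)$. Neither choice involves $s$ or $\psi$. Define

$$D=\min\Big\{1,\ \sum_{k\ge1}\frac{\psi(2\pi k/u)}k\Big\}.\tag{3.1}$$

Finally, put $\nu=1$ if the error law satisfies a Poincaré inequality, as Gaussian and uniform laws do, and $\nu=s$ otherwise. Write $\mathcal X$ for the collection of all covariates.

**THEOREM 3.1.** *Assume* (A1)–(A4) *and $sL=o(n)$. There are random vectors $\Delta_1^\circ,\dots,\Delta_m^\circ$ which, given $\mathcal X$, are independent and symmetric about zero, and satisfy*

$$\|\Delta_j^\circ\|_0\le Cs,\qquad\|\Delta_j^\circ\|\le C\sqrt s\lambda,\qquad E[(a^{\rm T}\Delta_j^\circ)^2|\mathcal X]\le C\nu\lambda^2\|a\|_{(s)}^2\ \text{ for all }a.\tag{3.2}$$

*With probability at least $1-C/N$, for every $j$ we have $\|\hat\beta^{(j)}\|_0\le Cs$ and*

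$$\|\hat\beta^{(j)}-\beta^{(j)}-\Delta_j^\circ\|\le C(D\sqrt s\lambda+n^{-\alpha}).\tag{3.3}$$

PROOF. Fix a subpopulation and condition on its covariates. If Lemma 1(i) fails, put $\Delta^\circ=0$. Otherwise let $\Delta(\cdot,\cdot)$ be the error map of Lemma 2.

We have $\tilde X^{\rm T}Y/n=\Gamma\beta+z$ with $z=\tilde X^{\rm T}(\epsilon+\mathbf f)/n$. Lemma 1(i) gives

$$\|\tilde X^{\rm T}e/n\|_{(s)}\le Cn^{-1/2}\|Me\|\quad\text{for all }e\in\mathbb R^n.\tag{3.4}$$

The columns of $\tilde X$ have norm at most $C\sqrt n$. So the event $\mathcal G=\{\|\tilde X^{\rm T}\epsilon/n\|_\infty\le\lambda/4\}$ has probability at least $1-C/N^2$. On $\mathcal G$, (2.2) and (3.4) give $\|z\|_\infty\le\lambda/2$. Let $U_l=\langle\beta_l/u\rangle$. Lemma 2(a) and the periodicity in Lemma 2(b) yield

$$\hat\beta-\beta=\Delta(\beta,z)=\Delta(uU,z)\quad\text{on }\mathcal G.$$

By Lemma 3 there is a vector $V$, uniform on $[0,1]^S$ and zero off $S$, with $\|U-V\|_\infty\le D$. It is independent of the covariates and errors. Let $\Pi$ be the Euclidean projection onto the closed symmetric convex set $\{e:\|\tilde X^{\rm T}e/n\|_\infty\le\lambda/2\}$. It is odd and 1-Lipschitz. Define

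$$z^\circ=\tilde X^{\rm T}\Pi(M\epsilon)/n,\qquad\Delta^\circ=\Delta(uV,z^\circ).$$

The pair $(1_S-V,-M\epsilon)$ has the same law as $(V,M\epsilon)$, and by Lemma 2(b),

$$\Delta(u(1_S-V),-z^\circ)=\Delta(-uV,-z^\circ)=-\Delta^\circ.$$

Thus $\Delta^\circ$ is symmetric.

The first two bounds in (3.2) are in Lemma 2(a), and they imply the third with $\nu=s$. By Lemma 2(c) and (3.4), $a^{\rm T}\Delta^\circ$ is a Lipschitz function of $(V,\epsilon)$ with constant $C(u+n^{-1/2})\|a\|_{(s)}\le C\lambda\|a\|_{(s)}$. Poincaré inequalities tensorize, which gives the third bound in the case $\nu=1$.

On $\mathcal G$ we have $z-z^\circ=\tilde X^{\rm T}\mathbf f/n$. Lemma 2(c), (2.2) and (3.4) therefore give

$$\|\Delta(uU,z)-\Delta(uV,z^\circ)\|\le C(u\sqrt sD+n^{-\alpha}).$$

A union bound over $j$ completes the proof. □

The estimator thus has the lasso error rate, but all of its error except (3.3) averages out. We now pass to the nonparametric function.

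**THEOREM 3.2.** *Assume* (A1)–(A4) *and $(K+s)L=o(n)$, and put $A=\sqrt{Ks}\,\lambda$. Uniformly over the model,*

$$\check f-\check f_{\rm or}=O_p\Big\{N^{-1/2}+n^{-\alpha}+A\big(\lambda\sqrt{\nu/m}+D\sqrt s\lambda+n^{-\alpha}\big)\Big\}.\tag{3.5}$$

*For the plug-in version the same bound holds with $A=1+\sqrt{Ks}\,\lambda$.*

*Suppose also that $N=O(K^{2\alpha+1})$, $\nu sL^2=o(n)$, $msL=o(n^{2\alpha})$ and*

$$D\,sL/n=o(N^{-1/2}).\tag{3.6}$$

*Then, with the weights* (2.4), *$\check f-\check f_{\rm or}=o_p(\sqrt{K/N})$ and*

$$\frac{\check f-f(w_0)-b_N}{\sigma m^{-1}(\sum_j\|v^{(j)}\|^2)^{1/2}}\xrightarrow{d}N(0,1).\tag{3.7}$$

*Here $b_N=E[\check f_{\rm or}|\mathcal X]-f(w_0)=O_p(K^{-\alpha})$, and the denominator is of order $\sqrt{K/N}$.*

REMARK 1. For Gaussian effects, (3.1) gives $D\le2\exp(-2\pi^2\tau^2/u^2)$. Hence (3.6) holds automatically once $\tau\ge C\sqrt{L\log N/n}$, so the heterogeneity may shrink at nearly the rate $n^{-1/2}$. With Gaussian errors and $K\asymp N^{1/(2\alpha+1)}$, the remaining conditions are

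$$sL^2=o(n),\qquad m=o\{n^{2\alpha}/(sL+L^{2\alpha+1})\}.$$

For example, take $\alpha=4$, fixed $s$ and $p$ polynomial in $n$. Then $m$ may be almost $n^8$, whereas (1.1) requires $m\ll n$. The conditions also permit $s\gg\sqrt n$.

REMARK 2. By (3.5), the plug-in version also satisfies (3.7) if, in addition, $\nu L=o(K)$ and $D^2msL=o(K)$. In that case no projection of the spline weights is needed.

REMARK 3. Shrinkage rules cannot give such a cancellation. Consider an orthonormal design with $z_l\sim N(0,1/n)$ and $\beta_l\sim N(1,1)$, and let $g$ be the density of $\beta_l+z_l$. Let $\eta_0$ be an odd rule that vanishes on $[0,\lambda]$ and has $0\le\eta_0(t)\le t$ for $t\ge0$. This covers soft and hard thresholding, SCAD and the minimax concave penalty. The difference $g(t)-g(-t)$ is nonnegative for $t\ge0$ and at least $ct$ on $[0,1]$. So the bias is

$$-\int_0^\infty\{t-\eta_0(t)\}\{g(t)-g(-t)\}\,dt\le-c\lambda^3,$$

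and for the lasso it is of order $\lambda$. For the periodic rule $\eta$ of Lemma 2, $\eta(t)-t$ has a sine series, and the bias is $O\{\lambda\exp(-2\pi^2/u^2)\}$.

PROOF OF THEOREM 3.2. Work on the event that Lemma 1 and (3.3) hold for all $j$. Put $a_j=X^{(j){\rm T}}(v^{(j)}-d^{(j)})$. By (2.4), or by Lemma 1(iii) for the plug-in version, $\|a_j\|_{(s)}\le CA$. Writing $\Delta_j'=\hat\beta^{(j)}-\beta^{(j)}-\Delta_j^\circ$, we have

$$\check f-\check f_{\rm or}=-\frac1m\sum_j\big(d^{(j){\rm T}}\epsilon^{(j)}+d^{(j){\rm T}}\mathbf f^{(j)}+a_j^{\rm T}\Delta_j^\circ+a_j^{\rm T}\Delta_j'\big).$$

The vectors $a_j$ and $d^{(j)}$ are functions of $\mathcal X$, and $\|d^{(j)}\|\le Cn^{-1/2}$. We bound the four averages in turn.

The first has conditional mean zero and variance at most $C/N$. The second is at most $Cn^{-\alpha}$ in absolute value, by $Md=d$ and (2.2). The third has conditional mean zero and, by (3.2), variance at most $CA^2\nu\lambda^2/m$. Since $\|\Delta_j'\|_0\le Cs$, the fourth is at most $CA(D\sqrt s\lambda+n^{-\alpha})$ in absolute value. This proves (3.5).

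Under the further conditions, $K\to\infty$ and $n^{-\alpha}=o(K^{-\alpha})=o(\sqrt{K/N})$. After division by $\sqrt{K/N}$, the three terms containing $A$ have orders

$$\sqrt{\nu sL^2/n},\qquad\sqrt N\,DsL/n,\qquad\sqrt{msL}\,n^{-\alpha},$$

and all tend to zero.

The weights $v$ reproduce splines and $\|v\|_1\le C$, so $|b_N|\le CK^{-\alpha}$. Finally, $\check f_{\rm or}-f(w_0)-b_N=m^{-1}\sum_jv^{(j){\rm T}}\epsilon^{(j)}$. By Lemma 1(ii), this weighted sum has conditional variance of order $K/N$ and largest weight $O(K/N)$. Lindeberg's theorem gives (3.7). □

## 4. Minimax optimality

Fix $r>0$ and let $\tau=\tau_n>0$ be arbitrary. Let $\mathcal P$ be the set of models satisfying (A1)–(A4) with standard normal errors, a sufficiently large $C_0$, and $\psi(t)=\min\{1,(\tau t)^{-r}\}$. Put $K_*=N^{1/(2\alpha+1)}$ and

$$D_r=\min\Big\{1,\Big(\frac L{n\tau^2}\Big)^{r/2}\Big\},\qquad e_n=D_r\frac{sL}n,\qquad\varrho_n=\Big(\frac1N+e_n^2\Big)^{\alpha/(2\alpha+1)}.$$

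**THEOREM 4.1.** *Suppose $K_*sL=o(n)$ and $sL^2\le n^{1-\delta}$ for a fixed $\delta>0$.*

(i) *With $K\asymp\varrho_n^{-1/\alpha}$, we have $\check f-f(w_0)=O_p(\varrho_n)$ uniformly over $\mathcal P$.*

(ii) *If also $p\ge N^3$ and $m=o(e^s)$, then for some $c>0$,*

$$\liminf_{n\to\infty}\ \inf_{\tilde f}\ \sup_{P\in\mathcal P}P\big(|\tilde f-f(w_0)|\ge c\varrho_n\big)>0,$$

*where $\tilde f$ ranges over all estimators based on the entire data.*

REMARK 4. Under these conditions, the oracle rate $N^{-\alpha/(2\alpha+1)}$ is attainable if and only if

$$m=O\Big[\frac n{s^2L^2}\max\Big\{1,\frac{n\tau^2}L\Big\}^r\Big].$$

So heterogeneity starts to help exactly at the scale $\tau\asymp\sqrt{L/n}$. The same penalty is optimal for every $r$ and $\tau$.

REMARK 5. Part (ii) uses covariate laws that differ between subpopulations. For estimators of the form $m^{-1}\sum_jT(\text{data}_j)$, the bound $c\varrho_n^2$ on the maximal mean squared error also holds over the submodel with identically distributed subpopulations. Indeed, if $T$ has bias $b_j$ and variance $\sigma_j^2$ in subpopulation $j$, the mean squared error is at most $m^{-1}\sum_j(b_j^2+\sigma_j^2/m)$. Each summand is a risk in that submodel.

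PROOF OF THEOREM 4.1. For (i), we have $D\le CD_r$ and $\nu=1$. Also $K\le CK_*$, so $A=o(1)$. By (3.5) and the bounds on $\check f_{\rm or}$ above, the error is $O_p\{K^{-\alpha}+\sqrt K(N^{-1/2}+e_n)\}=O_p(\varrho_n)$.

For (ii), first suppose $e_n^2\le1/N$. Take every $S_j$ empty and apply the classical bound $N^{-\alpha/(2\alpha+1)}$ for regression at a point (Tsybakov (2009), Section 2.5).

Now suppose $e_n^2>1/N$. We combine a randomly placed support, as in Cai and Guo (2017), with moment matching, as in Lepski, Nemirovski and Spokoiny (1999). Note that $L=\log p$.

*Step 1: two priors.* Put

$$h=e_n^{2/(2\alpha+1)}\in[1/K_*,1],\qquad t_0=\sqrt{L/n}/10,\qquad b_0=t_0/\sqrt h.$$

Let $\phi(w)=\phi_0((w-w_0)/h)$, where $\phi_0$ is smooth, supported on $[-1,1]$, and $0\le\phi_0\le\phi_0(0)=1$.

Fix an odd $k$ with $\delta(k+1)/2>2\alpha+1$. Let $\chi$ be an even $C^\infty$ density supported on $[-1,1]$. Choose an odd polynomial $H_0$, bounded by one on $[-1,1]$, that is orthogonal in $L_2(\chi)$ to $t^3,t^5,\dots,t^{2k-1}$ and has $\mu_1=\int tH_0\chi>0$. The densities $\chi_\pm=(1\pm H_0)\chi$ have means $\pm\mu_1$ and equal moments of orders $2,\dots,2k$.

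Under hypothesis $\pm$, the coefficients on the support are i.i.d. With probability $p_0=c_1D_r$, a coefficient is *weak* and equals $t_0$ times a draw from $\chi_\pm$. Otherwise it is *strong* and is drawn from $N(0,C_1\tau^2)$. Since $D_r\le(10t_0/\tau)^r$, its characteristic function has modulus at most

$$\exp(-C_1\tau^2t^2/2)+Cp_0(t_0t)^{-r}\le(\tau t)^{-r}$$

for large $C_1$ and small $c_1$. Thus (A4) holds.

The supports are drawn independently for each $j$. The size is Poisson with mean $s/8$, replaced by zero if it exceeds $s$; the latter has probability at most $(e/8)^s\le e^{-s}$. Given its size, $S_j$ is uniform. Given $S_j$, let $w$ be uniform on $[0,1]$ and let $x=b_0\phi(w)1_{S_j}+\xi$, with independent $\xi\sim N(0,I_p)$. Then (A2) holds, because $sb_0^2\le K_*sL/n\to0$.

Finally, take

$$f_\pm=\mp\theta\phi,\qquad\theta=b_0t_0\mu_1p_0s/8=c_1\mu_1h^\alpha/800.$$

For small $c_1$, (A3) holds, and $\theta\asymp\varrho_n$. Let $P_\pm$ be the resulting mixture laws of one subpopulation. By Le Cam's method it suffices to prove ${\rm TV}(P_+,P_-)=o(1/m)$.

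*Step 2: removing the strong coefficients.* Before truncation, the numbers of weak and strong coefficients are independent Poisson variables. Let $P'_\pm$ be the laws obtained when the support contains only the weak coefficients, with the same truncation rule.

Starting from $P'_\pm$, draw the strong positions and values independently. Add $b_0\phi(w_i)$ to the entries of those columns, and add the contribution of those columns to $Y$. This randomization does not depend on the hypothesis. It reproduces $P_\pm$ except when truncation occurs or positions collide. Hence

$${\rm TV}(P_+,P_-)\le{\rm TV}(P'_+,P'_-)+C(e^{-s}+s^2/p),$$

and the last term is $o(1/m)$.

*Step 3: removing the linear covariates.* Let $\boldsymbol\phi=(\phi(w_i))_{i\le n}$. We condition on the $w_i$ and assume $\|\boldsymbol\phi\|^2\le4nh$. This fails with probability at most $\exp(-2nh/3)=o(1/m)$. Condition also on the weak values $t_1,\dots,t_{k_0}$, where $k_0\le s$, and put

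$$\mu=b_0\sum_lt_l\mp\theta,\qquad W=\sum_lt_l^2.$$

Wherever these values are placed, $Y\sim N(\mu\boldsymbol\phi,(1+W)I_n)$. Let $P_0$ give $Y$ this law and make $X$ an independent standard Gaussian matrix.

Let $\Lambda,\Lambda'$ be the likelihood ratios against $P_0$ of two placements, and let $J$ be the set of columns they share. Integrating out the other columns gives $E_0\Lambda\Lambda'=E_0\Lambda_J\Lambda_J'$, where $\Lambda_J$ is the likelihood ratio of $(X_J,Y)$.

Under a placement, the vector $(x_{iJ},(y_i-\mu\phi(w_i))/\sqrt{1+W})$ is Gaussian with mean $m_i=(b_0\phi(w_i)1_J,0)$ and covariance $I+E$. The nonzero eigenvalues of $E$ are $\pm\varsigma$, with $\varsigma^2\le|J|t_0^2\le1/4$. The second moment of its likelihood ratio against $N(0,I)$ is

$$\det(I-E^2)^{-1/2}\exp\{m_i^{\rm T}(I-E)^{-1}m_i\}\le\exp\{2|J|t_0^2+2|J|b_0^2\phi^2(w_i)\}.$$

Multiplying over $i$ and using the Cauchy–Schwarz inequality gives $E_0\Lambda\Lambda'\le\exp(10nt_0^2|J|)=p^{|J|/10}$.

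For independent uniform placements, $|J|$ is hypergeometric. It is dominated in convex order by a binomial variable with parameters $k_0$ and $k_0/p$ (Hoeffding (1963), Theorem 4). So the chi-square divergence of the mixture over placements from $P_0$ is at most $\exp(s^2p^{-9/10})-1$. The total variation distance is therefore at most $CsN^{-1.35}=o(1/m)$.

*Step 4: comparing the responses.* It remains to compare the two mixtures of $N(\mu\boldsymbol\phi,(1+W)I_n)$. At a cost $Ce^{-s}$ we may drop the truncation, so that $(\mu,W)$ is a shifted compound Poisson vector.

By the choice of $\theta$, $E\mu=0$ under both hypotheses. Every other joint cumulant, of order $(i,i')$, equals

$$(p_0s/8)\,b_0^i\,t_0^{i+2i'}\int t^{i+2i'}\chi_\pm(t)\,dt.$$

These agree for $1\le i+i'\le k$. Hence all joint moments up to order $k$ agree.

Put $\zeta=(\mu\|\boldsymbol\phi\|,\sqrt n(W-EW))$. Both coordinates are centered and have jumps of size at most $L/\sqrt n$. Their cumulants of order $i\ge2$ are thus bounded by $s(L/\sqrt n)^i\le n^{-\delta i/2}$. Since $k+1$ is even, $E\|\zeta\|^{k+1}\le Cn^{-\delta(k+1)/2}$.

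Let $g_\zeta$ be the density of $Y$ given $\zeta$. Differentiation in $\zeta_1$ acts as a derivative in $y$ along a unit vector. Differentiation in $\zeta_2$ acts as $\nabla^2/(2\sqrt n)$, where $\nabla^2$ is the Laplacian. The variance is at least one on the segment from $0$ to $\zeta$. On that segment, rotation and scaling give

$$\|\partial_{\zeta_1}^i\partial_{\zeta_2}^{i'}g\|_{L_1}\le n^{-i'/2}\|\partial_{y_1}^i(\nabla^2)^{i'}\varphi_n\|_{L_1}\le C\qquad(i+i'\le k+1),$$

where $\varphi_n$ is the standard Gaussian density. For the last inequality, note that the derivative divided by $\varphi_n$ is a sum of at most $n^{i'}$ orthogonal Hermite polynomials. Their coefficients and $L_2(\varphi_n)$ norms are bounded in terms of $k$.

Expand $g_\zeta$ to order $k$ at zero. The polynomial terms have equal expectations under the two hypotheses. So the two mixtures differ in $L_1$ by at most $Cn^{-\delta(k+1)/2}$. This is $o(1/m)$, because $m\le K_*^{2\alpha+1}\le n^{2\alpha+1}$. □

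## 5. Conclusion

Smooth variation of the linear coefficients across subpopulations is a resource for divide-and-conquer estimation. A periodic penalty turns it into symmetry of the local errors, without estimating the distribution of the coefficients or recovering any support.

The guarantees include the randomness of the coefficients. If some nonzero coefficient is deterministic, (A4) holds only with $\psi\equiv1$, and our bounds apply with $D=1$. We have not proved a lower bound for Gaussian effects, so the logarithms in the condition on $\tau$ in Remark 1 may not be sharp. We have also not studied finite-sample performance or a data-driven choice of the period.

## APPENDIX: LEMMAS

Each lemma concerns one subpopulation.

**LEMMA 1.** *Assume* (A1), (A2) *and $sL=o(n)$. There is a constant $\bar\kappa\ge\kappa$, depending only on $C_0$, such that for any fixed $C_2$ the following hold with probability at least $1-C/N^2$. Parts* (ii) *and* (iii) *also require $KL=o(n)$.*

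(i) *$\kappa\|a\|^2\le a^{\rm T}\Gamma a\le\bar\kappa\|a\|^2$ whenever $\|a\|_0\le C_2s$.*

(ii) *$\|v\|^2\asymp K/n$, $\|v\|_\infty\le CK/n$ and $\|v\|_1\le C$.*

(iii) *$\|X^{\rm T}v\|_{(s)}\le C(1+\sqrt{Ks}\lambda)$, and* (2.4) *is feasible with $\|d\|\le Cn^{-1/2}$.*

PROOF. Condition on the $w_i$ and write $X=G+\Xi$, where $G$ has rows $E[x|w_i]^{\rm T}$. These rows have bounded Euclidean norm by (A2). The conditional mean of $\Gamma$ is

$$\bar\Gamma=G^{\rm T}MG/n+n^{-1}\sum_iM_{ii}\,{\rm cov}(x|w_i),$$

whose eigenvalues lie in $[1/(4C_0),C]$.

For a unit vector $a$, apply Hoeffding's inequality to $(MGa)^{\rm T}\Xi a$ and the Hanson–Wright inequality (Rudelson and Vershynin (2013)) to $(\Xi a)^{\rm T}M\Xi a$. This gives

$$P\big(|a^{\rm T}(\Gamma-\bar\Gamma)a|>t\,\big|\,w_1,\dots,w_n\big)\le4\exp(-cnt^2),\qquad0<t\le1.\tag{A.1}$$

A union bound over $1/4$-nets of the sparse unit spheres, with at most $(9p)^{C_2s}$ points in all, proves (i).

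For (ii), $E[B(w)B^{\rm T}(w)]$ has eigenvalues in $[c,C]$, and $K/q\le\|B(w)\|^2\le K$. By the matrix Chernoff inequality (Tropp (2012)), $\Psi=Z^{\rm T}Z/n$ has eigenvalues in $[c,C]$ except with probability $2K\exp(-cn/K)$. Thus $\|v\|^2=B^{\rm T}(w_0)\Psi^{-1}B(w_0)/n\asymp K/n$.

The matrix $\Psi$ is banded and well conditioned, so the entries of its inverse decay geometrically away from the diagonal (Demko, Moss and Smith (1984)). Hence $\|\Psi^{-1}B(w_0)\|_1\le C\sqrt K$. The other two bounds follow from $0\le B_k\le\sqrt K$ and $n^{-1}\sum_iB_k(w_i)=K^{-1/2}\sum_l\Psi_{kl}\le CK^{-1/2}$.

For (iii), part (ii) gives $\|G^{\rm T}v\|\le C$, and a sub-Gaussian union bound gives $\|\Xi^{\rm T}v\|_\infty\le C\sqrt{KL/n}$. This proves the first claim.

The vector $\gamma=\bar\Gamma^{-1}G^{\rm T}v$ has bounded norm and depends only on the $w_i$. By (A.1) and polarization, $\|(\Gamma-\bar\Gamma)\gamma\|_\infty\le C\sqrt{L/n}$ and $\gamma^{\rm T}\Gamma\gamma\le C$, with the required probability. The vector $d_0=\tilde X\gamma/n$ therefore satisfies $Md_0=d_0$, $\|d_0\|^2\le C/n$ and

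$$\|X^{\rm T}(v-d_0)\|_\infty=\|\Xi^{\rm T}v-(\Gamma-\bar\Gamma)\gamma\|_\infty\le\sqrt K\lambda$$

for large $C_\lambda$. □

The next lemma is deterministic. As in Zhang (2010) and Loh and Wainwright (2015), it rests on the concavity of the penalty being smaller than the sparse eigenvalues. Put $\omega=\kappa/\bar\kappa$ and $s_1=\lceil37s/\omega^2\rceil$.

**LEMMA 2.** *Suppose that all principal submatrices of $\Gamma\succeq0$ of order at most $4s_1$ have eigenvalues in $[\kappa,\bar\kappa]$. Let $|S|\le s$, let $\beta$ vanish off $S$, and let $\|z\|_\infty\le\lambda/2$.*

(a) *The system $\{z-\Gamma(b-\beta)\}_l\in\partial\rho(b_l)$, $l\le p$, has exactly one solution with $\|b\|_0\le s_1$. Its error $\Delta(\beta,z)=b-\beta$ satisfies $|S\cup{\rm supp}\,\Delta|\le s_1$ and $\|\Delta\|\le3\lambda\sqrt s/\kappa$.*

(b) *$\Delta(-\beta,-z)=-\Delta(\beta,z)$, and $\Delta(\beta+uk,z)=\Delta(\beta,z)$ for every integer vector $k$ vanishing off $S$.*

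(c) *For another such pair $(\beta',z')$ with the same $S$,*

$$\|\Delta(\beta,z)-\Delta(\beta',z')\|\le C(\|\beta-\beta'\|+\|z-z'\|_{(s)}).$$

(d) *The lasso with level $\lambda$ has a unique solution. Proximal gradient steps of size $1/\bar\kappa$, started there, converge geometrically to the solution in* (a).

PROOF. Put $\lambda'=\lambda/\bar\kappa$. Let $\eta$ equal $ku$ on $[ku-\lambda',ku+\lambda']$ for each integer $k$, and let it be linear in between. Then $\eta$ is odd, $\eta(t+u)=\eta(t)+u$ and $|\eta(t)-t|\le\lambda'$. Its Lipschitz constant is $u/(u-2\lambda')=(1-\omega/2)^{-1}\le2$. Direct calculation shows that $\eta(t)=t'$ if and only if $\bar\kappa(t-t')\in\partial\rho(t')$.

The solutions of the system are thus the fixed points of the proximal gradient map

$$\mathcal T(b)=\eta\{\beta+H(b-\beta)+z/\bar\kappa\},\qquad H=I-\Gamma/\bar\kappa.$$

Principal submatrices of $H$ of order at most $4s_1$ have operator norm at most $1-\omega$. Let $R=3\lambda\sqrt s/\kappa$ and

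$$\mathcal B=\{b:\ |S\cup{\rm supp}\,b|\le s_1,\ \|b-\beta\|\le R\}.$$

For $b\in\mathcal B$, the support of $\mathcal T(b)$ lies in $S\cup F$, where $F=\{l\notin S:|\{H(b-\beta)\}_l|\ge\lambda'/2\}$. Every $F'\subseteq F$ with $|F'|\le s_1$ satisfies $|F'|\lambda'^2/4\le R^2$, that is, $|F'|\le36s/\omega^2<s_1$. Hence $|F|\le36s/\omega^2$ and $|S\cup F|\le s_1$.

For $b,b'\in\mathcal B$, restrict to the union of the supports of $b,b',\mathcal T(b),\mathcal T(b')$. This gives

$$\|\mathcal T(b)-\mathcal T(b')\|\le\frac{1-\omega}{1-\omega/2}\|b-b'\|\le(1-\omega/2)\|b-b'\|.$$

Also, $\mathcal T(\beta)$ vanishes off $S$, and $\|\mathcal T(\beta)-\beta\|\le3\lambda'\sqrt s/2=\omega R/2$. So $\mathcal T$ is a contraction of the closed set $\mathcal B$ into itself, and it has a fixed point there.

Now let $b,b'$ be any $s_1$-sparse fixed points for $(\beta,z)$ and $(\beta',z')$. Restricting to the union of $S$ and their supports gives

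$$\|b-b'\|\le(1-\omega/2)\|b-b'\|+2\|\beta-\beta'\|+2\|z-z'\|_{(3s_1)}/\bar\kappa.$$

This proves (c) and the uniqueness in (a).

If $b\in\mathcal B$ is the fixed point for $(\beta,z)$, then $-b$ and $b+uk$ are $s_1$-sparse fixed points for $(-\beta,-z)$ and $(\beta+uk,z)$. So (b) follows from uniqueness.

For (d), the existence argument applies unchanged with soft thresholding at $\lambda'$ in place of $\eta$. It gives a lasso solution in $\mathcal B$. All lasso solutions have the same gradient and are supported where its modulus is $\lambda$. Those coordinates lie in the set $S\cup F$ belonging to this solution, on which $\Gamma$ is positive definite. Hence the lasso solution is unique. It lies in $\mathcal B$, where $\mathcal T$ is a contraction. □

**LEMMA 3.** *Under* (A1) *and* (A4), *let $U_l=\langle\beta_l/u\rangle$. There are i.i.d. uniform variables $V_l$ on $[0,1]$, $l\in S$, independent of the covariates and errors, with $|U_l-V_l|\le D$.*

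PROOF. If $D=1$, take auxiliary independent uniform variables.

Otherwise, let $F_l$ be the conditional distribution function of $U_l$ given $\beta_1,\dots,\beta_{l-1}$. For $k\ne0$, the $k$th Fourier coefficient of $F_l(t)-t$ on $[0,1)$ is

$$\frac{E[\exp(-2\pi{\rm i}k\beta_l/u)\,|\,\beta_1,\dots,\beta_{l-1}]}{2\pi{\rm i}k}.$$

By (A4), the moduli of these coefficients sum to at most $D/\pi$. So $F_l(t)-t$ agrees almost everywhere with a continuous periodic function of oscillation at most $2D/\pi$. By right continuity, it agrees with that function everywhere on $[0,1)$.

Its limit at $1$ is zero. Therefore the conditional law has no atoms and $|F_l(t)-t|\le D$. Put $V_l=F_l(U_l)$, the transformation of Rosenblatt (1952). Each $V_l$ is uniform given the preceding coordinates of $\beta$, so the $V_l$ are i.i.d. They are functions of $\beta$ alone, which gives the stated independence. □
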